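# Resolvability of classical-quantum channels with limited entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical-quantum channel can be run as a quantum channel that measures its input in a fixed basis. A single entangled input then reproduces any output, so resolvability needs no randomness. We ask how much entanglement it takes to replace the randomness, for finite input alphabets and finite-dimensional outputs. Suppose that the codewords have Schmidt rank at most $2^{nE}$ across every cut of the $n$ inputs, or only across the cuts of a chain. We show that the worst-input resolvability rate is the positive part of $\max_p\min\{I(X;B)-E,\ H(X)-2E\}$, where $p$ ranges over distributions on the extreme output states. The strong converse holds exponentially. If we instead bound the entanglement entropy, averaged over the codewords and all cuts, the rate at error $\epsilon$ is given by the same formula with $E/(1-\epsilon)$ in place of $E$. We also determine the rate for a fixed tree of terminals with a common Schmidt-rank bound on its edges.

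**Index Terms.** Channel resolvability, classical-quantum channel, worst-input formulation, Schmidt rank, matrix product state

## I. Introduction

Channel resolvability measures the randomness needed at the input of a channel to imitate a given output. It originates in the works of Wyner [1] and of Han and Verdú [2]. For a discrete memoryless channel, the rate for the worst input is the capacity [2]. The rate for a fixed i.i.d. input was found in [3].

For classical-quantum (CQ) channels, covering arguments go back to Ahlswede and Winter [4]. Hayashi, Cheng and Gao [5] determined the optimal rates in both settings. In particular, the worst-input rate is the Holevo capacity $C(W)$. Error exponents for random codebooks are studied in [6], [7], and deterministic constructions in [8]. Atif, Pradhan and Winter [9] introduced a fully quantum version of the problem.

As observed in [5, Remark 11] and [9, Remark 17], the CQ problem is not a special case of the fully quantum one. When a CQ channel is regarded as an entanglement-breaking channel, the pure state $\sum_x\sqrt{P(x)}|x\rangle$ acts as the random input $P$, and the rate drops from $C(W)$ to zero. For i.i.d. $P$ this is a product state. For the worst input it can be highly entangled. In this paper, we ask how much of this entanglement is necessary, and at what rate it can be exchanged for randomness.

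Our main contribution is the exact trade-off when entanglement is measured by the Schmidt rank. One ebit is worth between one and two random bits. All the randomness can be removed once the entanglement rate exceeds
$$\max_p\min\{I(X;B),\tfrac12H(X)\},$$
where $p$ is a distribution on the extreme output states, and it cannot be removed below this rate. Thus channels of equal capacity can need different amounts of entanglement. The same trade-off governs sequential encoders with limited memory, whether classical or quantum. We also solve the versions with averaged entanglement entropy and with a tree of terminals. To our knowledge, these results are new even for classical channels.

The converse in [5] counts codebooks by means of identification codes. A matrix product state of bond dimension $2^{nE}$ has about $2^{2nE}$ parameters, so counting suggests only the bound $R+2E\ge C(W)$, which is not tight in general. We use a rigidity property instead. The output of a random code on extreme letters, at a rate below the mutual information, can be imitated only by inputs that lie near its codewords in Hamming distance and visit most of them. We then show that a weakly entangled state visits few of them.

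The closest earlier lower bounds concern sampling without a channel. Chattopadhyay, Goodman and Zuckerman [10] showed that narrow read-once branching programs cannot sample list-decodable codes. The entanglement needed to generate a given bipartite distribution is studied in [11], and tensor-network representations of distributions are compared in [12]. These works do not give a trade-off for approximation at the output of a noisy channel. Our proofs borrow Nayak's dimension bound [13], doubly exponential estimates for random codebooks as in [14], the decomposition into flat sources [15], and the regularity of log-probabilities after noise as in [16].

Section II states the results, and Section III gives examples. Sections IV and V prove the direct part and the strong converse for the Schmidt rank. Sections VI and VII treat the entanglement entropy and tree networks. Section VIII lists open questions.

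**Notations.** Logarithms are to base 2, $a^+:=\max\{a,0\}$, and $[n]:=\{1,\dots,n\}$. We write $H$ for the Shannon and von Neumann entropies, and $\{A\le a\}$ for a spectral projection. The restriction of a word $x$ to a set of sites $S$ is $x_S$. Constants in $O(\cdot)$ do not depend on $n$ or on the code.

## II. Formulation of the problem and our results

Let $W:x\mapsto W_x$ be a CQ channel with a finite alphabet $\mathcal X$ and a $d$-dimensional output. For $x\in\mathcal X^n$ and $P\in\mathcal P(\mathcal X^n)$, we write $W_x:=W_{x_1}\otimes\cdots\otimes W_{x_n}$ and $W(P):=\sum_xP(x)W_x$. For $p\in\mathcal P(\mathcal X)$, the mutual information $I(X;B)$ is
$$\chi(p):=H(W(p))-\sum_xp(x)H(W_x),$$
and $C(W)=\max_p\chi(p)$.

The entanglement-breaking channel associated with $W$ is $\sigma\mapsto\sum_x\langle x|\sigma|x\rangle W_x$. Its $n$-fold product maps a unit vector $\psi\in(\mathbb C^{\mathcal X})^{\otimes n}$ to $W(P_\psi)$, where $P_\psi(x):=|\langle x|\psi\rangle|^2$.

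An *$(M,D)$ code* is a list of unit vectors $\psi_1,\dots,\psi_M$, each of Schmidt rank at most $D$ across every cut $S|S^c$ with $S\subseteq[n]$. For an *$(M,D)$ chain code*, this is required only for the cuts $S=[i]$. Equivalently, its codewords are matrix product states of bond dimension $D$ [17]. The worst-input error is
$$\varepsilon_n(M,D):=\sup_{P\in\mathcal P(\mathcal X^n)}\ \inf_{(M,D)\text{ codes}}\ \frac12\Big\|W(P)-\frac1M\sum_{m=1}^MW(P_{\psi_m})\Big\|_1 .$$
For $E\ge0$ and $\epsilon\in(0,1)$, we define
$$R_\epsilon(W,E):=\inf\Big\{R\ge0\ \Big|\ \limsup_{n\to\infty}\varepsilon_n\big(\lceil2^{nR}\rceil,\lfloor2^{nE}\rfloor\big)\le\epsilon\Big\}.\tag{1}$$
The rate $R^{\rm ch}_\epsilon(W,E)$ is defined in the same way with chain codes.

Let $\mathcal X_*\subseteq\mathcal X$ contain exactly one letter for each vertex of the polytope $\operatorname{conv}\{W_x\}$. We call these letters *extreme*, and set
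$$F(E):=\max_{p\in\mathcal P(\mathcal X_*)}\min\{\chi(p)-E,\ H(p)-2E\},\qquad E_*:=\max_{p\in\mathcal P(\mathcal X_*)}\min\{\chi(p),\tfrac12H(p)\}.$$
The function $F$ is continuous and strictly decreasing, and $F(E_*)=0$.

**Theorem 1 (Schmidt Rank).** For every CQ channel $W$ as above and every $E\ge0$,
$$R_\epsilon(W,E)=R^{\rm ch}_\epsilon(W,E)=F(E)^+,\qquad\forall\epsilon\in(0,1).$$
For both kinds of codes, the error tends to $0$ exponentially if $R>F(E)^+$, and to $1$ exponentially if $0\le R<F(E)$. If $E>E_*$, it tends to $0$ already with $M=1$.

Next, we replace the rank constraint by the weaker condition
$$\frac1M\sum_{m=1}^M2^{-n}\sum_{S\subseteq[n]}H\big(\operatorname{Tr}_{S^c}|\psi_m\rangle\langle\psi_m|\big)\le nE,\tag{2}$$
and denote the resulting rate (1) by $\overline R_\epsilon(W,E)$.

**Theorem 2 (Entanglement Entropy).** For every $E\ge0$ and $\epsilon\in(0,1)$,
$$\overline R_\epsilon(W,E)=F\Big(\frac E{1-\epsilon}\Big)^+ .$$

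Hence the two measures of entanglement give the same trade-off as $\epsilon\to0$, but the strong converse fails under (2) in general.

Finally, let $\mathsf T$ be a fixed tree with $k\ge2$ vertices. Each vertex $v$ is a terminal that holds all $n$ inputs of a CQ channel $W^{(v)}$, with finite alphabet and finite-dimensional output. The target is the output of an arbitrary joint distribution of all the inputs. The codewords must have Schmidt rank at most $\lfloor2^{nE}\rfloor$ across each cut obtained by deleting an edge. We denote the resulting rate (1) by $R_\epsilon(\mathsf T,E)$.

The components left after deleting $v$ are the *branches* at $v$. Given a distribution $p_u$ on the extreme letters of each $W^{(u)}$, let $\chi_u(p_u)$ be its mutual information, and put
$$H_b:=\sum_{u\in b}H(p_u),\qquad\Gamma_v:=\sum_{b\text{ a branch at }v}(H_b-E)^+ .$$

**Theorem 3 (Tree Network).** For every $E\ge0$ and $\epsilon\in(0,1)$,
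$$R_\epsilon(\mathsf T,E)=\Big(\max_{(p_u)}\ \min\Big\{\sum_u\chi_u(p_u)-E,\ \min_v\Gamma_v\Big\}\Big)^+ .$$

## III. Special cases and examples

Splitting a letter into a mixture of extreme letters cannot decrease $\chi$. Since $\chi(p)\le H(p)$, we have
$$C(W)-2E\le F(E)\le C(W)-E .$$
At $E=0$ we recover the worst-input rate of [5], so superposition without entanglement saves nothing. The function $F$ is concave. Hence the achievable region is in general not convex, and time sharing fails.

**Example 4.** Let $W$ consist of $s\ge2$ pure qubit states equally spaced on a great circle of the Bloch sphere. The uniform distribution maximizes both $\chi$ and $H$, so
$$F(E)=\min\{1-E,\ \log s-2E\}.$$

| $s$ | $C(W)$ | $E_*$ | random bits saved per ebit |
|---|---|---|---|
| $2$ | $1$ | $\frac12$ | two |
| $3$ | $1$ | $\frac12\log3$ | one up to $E=\log\frac32$, then two |
| $\ge4$ | $1$ | $1$ | one |

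**Example 5.** The channel of [5, Example 3] is a binary symmetric channel of crossover probability $\delta\ne\frac12$, together with a third letter whose output is uniform. The third letter is not extreme. With $h$ the binary entropy,
$$F(E)=\min\{1-h(\delta)-E,\ 1-2E\}.$$

**Example 6.** For two terminals, Theorem 3 gives
$$\Big(\max_{p_1,p_2}\min\{\chi_1(p_1)+\chi_2(p_2),\,H(p_1),\,H(p_2)\}-E\Big)^+ .$$
At $E=0$ this is a worst-input counterpart of Wyner's common information [1]. Across a single cut, one ebit saves only one bit. The factor two in Theorem 1 comes from constraining many cuts at once.

## IV. Direct part

We first make the input sparse. We then partition its support into sets on which every state is weakly entangled. Let $\mathcal T_t$ be the class of words of type $t$. The number of types is at most $\nu:=(n+1)^{|\mathcal X|}$. We write $D_\alpha$ for the sandwiched Rényi divergence.

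**Lemma 7** ([6, Theorem 1]). For any CQ channel, let $c_1,\dots,c_N$ be drawn independently from $q$. For $\alpha\in(1,2)$ and any state $\sigma>0$,
$$\frac12\,\mathbb E\Big\|\frac1N\sum_jW_{c_j}-W(q)\Big\|_1\le2^{\frac{\alpha-1}\alpha\left(\max_{x:q(x)>0}D_\alpha(W_x\|\sigma)-\log N\right)} .$$

The bound in [6] is stronger. It has a prefactor $2^{2/\alpha-2}\le1$, and it has the sandwiched Rényi information in place of the maximum.

**Lemma 8.** For every $\gamma>0$ there is $\kappa>0$ with the following property. For every $n$, every type $t$ and every distribution $q$ on $\mathcal T_t$, there is a distribution $q'$ on at most $\lceil2^{n(\chi(t)+\gamma)}\rceil$ words of $\mathcal T_t$ such that $\frac12\|W(q)-W(q')\|_1\le2^{-\kappa n}$.

*Proof.* Define $\delta$ by $-\log(1-\delta)=\gamma/3$, and let $\sigma_t:=(1-\delta)W(t)+\delta I/d$. By Dini's theorem there is $\alpha\in(1,2)$ such that $D_\alpha(W_a\|\sigma)\le D(W_a\|\sigma)+\gamma/3$ for all letters $a$ and all states $\sigma\ge\delta I/d$. Also, $D(W_a\|\sigma_t)\le D(W_a\|W(t))+\gamma/3$. Hence $D_\alpha(W_x\|\sigma_t^{\otimes n})\le n(\chi(t)+2\gamma/3)$ for all $x\in\mathcal T_t$, and Lemma 7 applies. ∎

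We call a set of words *admissible* if every vector supported on it has Schmidt rank at most $D$ across every cut. Every set of at most $D$ words is admissible. Suitable sets of almost $D^2$ words are admissible too.

**Lemma 9.** The class $\mathcal T_t$ can be partitioned into at most $\max\{1,n\nu^2|\mathcal T_t|/D^2\}$ admissible sets.

*Proof.* Let $D_0:=\max\{1,D/\nu\}$. For a prefix $u$, let $\mathcal T_t(u)$ be the set of words of $\mathcal T_t$ that begin with $u$. We group the words by their shortest prefix $u$ satisfying $|\mathcal T_t(u)|\le D_0^2$.

Appending a letter to a prefix keeps either none of its completions or at least a fraction $1/n$ of them. Thus, unless there is only one cell, each cell has more than $D_0^2/n$ words. This gives the bound on the number of cells.

If $D_0=1$, the cells are singletons. Otherwise, fix a cut $S$ and split a cell according to the type of $x_S$. There are at most $\nu$ parts. Each part is a product set $A\times B$ across the cut, with $|A||B|\le D_0^2$, and so contributes at most $\min\{|A|,|B|\}\le D_0$ to the Schmidt rank. The total is at most $\nu D_0=D$. ∎

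**Theorem 10 (Direct Part).** Let $D=\lfloor2^{nE}\rfloor$. If $R>F(E)^+$, then $\varepsilon_n(M,D)\to0$ exponentially, uniformly in $M\ge2^{nR}$. If $E>E_*$, then $\varepsilon_n(1,D)\to0$.

*Proof.* Replacing each letter by a mixture of extreme letters does not change the output. We may therefore assume that the target input is supported on $\mathcal X_*^n$. Applying Lemma 8 conditionally on each type, we obtain a distribution $P'$ whose output is within $2^{-\kappa n}$ of the target.

For each type $t$, we partition the support of $P'$ in $\mathcal T_t$ either into sets of at most $D$ words or by Lemma 9, whichever gives fewer cells. The total number of cells is then
$$K\le\operatorname{poly}(n)\,2^{n(F(E)^++\gamma)} .$$
To a cell $A$ we assign the vector $\sum_{x\in A}\sqrt{P'(x)/P'(A)}\,|x\rangle$. We round the weights $P'(A)$ to multiples of $1/M$ with sum one, and repeat each vector accordingly. This is an $(M,D)$ code with error at most
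$$2^{-\kappa n}+K/M.\tag{3}$$
Taking $\gamma<R-F(E)^+$ proves the first claim.

For the second claim, take $E_*<E'<E$ and $\gamma<-F(E')$, and run the construction with $E'$. For large $n$, each type has at most one cell. Hence the single vector $\sum_x\sqrt{P'(x)}|x\rangle$ has Schmidt rank at most $\nu2^{nE'}\le D$ across every cut. ∎

## V. Strong converse for the Schmidt rank

In all converse proofs we merge letters with equal output states. Thus the states $W_a$ are distinct, and the distribution $P_m$ induced by $\psi_m$ still results from measuring each site separately.

We repeatedly use the following bound. If $U_j\in[0,1]$ are independent, then $\mathbb E2^{U_j}\le1+\mathbb EU_j\le4^{\mathbb EU_j}$. Markov's inequality gives
$$\Pr\Big[\sum_jU_j\ge2\sum_j\mathbb EU_j+z\Big]\le2^{-z}.\tag{4}$$

### A. Rigidity of random codes

Let $p\in\mathcal P(\mathcal X_*)$ and $N=\lceil2^{nT}\rceil$. We draw $\mathcal C=(c_1,\dots,c_N)$ independently from $p^{\otimes n}$ and put $W_{\mathcal C}:=\frac1N\sum_jW_{c_j}$. Let $\mathcal B_j\subseteq\mathcal X^n$ be the Hamming ball of radius $\theta n$ around $c_j$.

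**Proposition 11.** Let $0<T<\chi(p)$ and $0<\theta<1$. There is $\kappa>0$ such that, with probability tending to one,
$$\frac12\|W_{\mathcal C}-W(P)\|_1\ge\frac{|\mathcal G|}N-P\Big(\bigcup_{j\in\mathcal G}\mathcal B_j\Big)-2^{-\kappa n}\tag{5}$$
holds simultaneously for all $\mathcal G\subseteq[N]$ and all $P\in\mathcal P(\mathcal X^n)$.

*Proof.* For each codeword we need a decoding test and a test that rejects all distant inputs. These tests need not commute, so we run them on disjoint random sets of sites. Choose $\xi\in(0,1)$ such that
$$T<T':=(1-\xi)\chi(p)-2\xi,$$
and let $Z\subseteq[n]$ contain each site independently with probability $\xi$.

**Step 1:** We define the decoding test on $Z^c$. Let $\rho:=W(p)$ and $\bar h:=\sum_ap(a)H(W_a)$. For $c\in\mathcal X_*^n$, put
$$\Pi:=\big\{\rho^{\otimes Z^c}\le2^{-n((1-\xi)H(\rho)-\xi)}\big\},\qquad\Pi_c:=\big\{W_{c_{Z^c}}\ge2^{-n((1-\xi)\bar h+\xi)}\big\},$$
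and $A_c^Z:=\Pi\,\Pi_c\,\Pi$. Since $\Pi_c\le2^{n((1-\xi)\bar h+\xi)}W_{c_{Z^c}}$, averaging over $c\sim p^{\otimes n}$ gives $\mathbb E_cA_c^Z\le2^{-nT'}I$ for every $Z$.

On average over $c$ and $Z$, each of the two projections rejects $W_{c_{Z^c}}$ only if a sum of $n$ bounded i.i.d. variables deviates from its mean by $n\xi$. This has exponentially small probability. By the gentle measurement bound
$$\operatorname{Tr}\omega\,\Pi\Pi_c\Pi\ge\operatorname{Tr}\omega\Pi_c-2\sqrt{\operatorname{Tr}\omega(I-\Pi)},$$
the average rejection probability of $A_c^Z$ is exponentially small as well.

**Step 2:** We define the second test on $Z$. A vertex of a polytope is exposed. Hence there are $g>0$ and operators $0\le G_a\le I$, for $a\in\mathcal X_*$, such that
$$\operatorname{Tr}W_aG_a\ge\operatorname{Tr}W_{a'}G_a+g\qquad\text{for all }a'\in\mathcal X\setminus\{a\}.$$
At each $i\in Z$ we measure $\{G_{c_i},I-G_{c_i}\}$, with outcome $Y_i=1$ or $0$ respectively. Let $V_c^Z$ be the test that accepts when
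$$\sum_{i=1}^n\mathbf 1[i\in Z]\,\big(Y_i-\operatorname{Tr}W_{c_i}G_{c_i}\big)\ge-\xi g\theta n/2 .$$
Under any product state $W_x$, the summands are independent, and each lies in an interval of length one. The sum has mean zero if $x=c$. It has mean at most $-\xi g\theta n$ if the Hamming distance $d_H(x,c)$ exceeds $\theta n$. By Hoeffding's inequality, the test errs in either case with probability at most $\zeta:=e^{-n(\xi g\theta)^2/2}$.

Thus the operator $\Lambda_c:=\mathbb E_Z[A_c^Z\otimes V_c^Z]$ lies between $0$ and $I$ and has three properties:

- (a) $1-\mathbb E_c\operatorname{Tr}W_c\Lambda_c$ is exponentially small.
- (b) $\mathbb E_c\Lambda_c\le2^{-nT'}I$.
- (c) $\operatorname{Tr}W_x\Lambda_c\le\zeta$ whenever $d_H(x,c)>\theta n$.

**Step 3:** We fix the codebook. For $x\in\mathcal X^n$, let
$$U_j:=\zeta^{-1}\,\mathbf 1[x\notin\mathcal B_j]\operatorname{Tr}W_x\Lambda_{c_j}.$$
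These variables are independent, and they lie in $[0,1]$ by (c). We apply (4) with $z=n(\log|\mathcal X|+1)$, use (b), and take a union bound over $x$. With probability at least $1-2^{-n}$,
$$\sum_{j:\,x\notin\mathcal B_j}\operatorname{Tr}W_x\Lambda_{c_j}\le\tau^2:=2N2^{-nT'}+\zeta z\qquad\text{for all }x.\tag{6}$$
Here $\tau$ is exponentially small. By (a) and Markov's inequality, $\eta:=1-\frac1N\sum_j\operatorname{Tr}W_{c_j}\Lambda_{c_j}$ is also exponentially small with probability tending to one.

**Step 4:** We combine the tests. Given $\mathcal G$, let
$$\Sigma:=\sum_{j\in\mathcal G}\Lambda_{c_j},\qquad\Lambda:=\Sigma(\Sigma+\tau I)^{-1}.$$
The function $u/(u+\tau)$ is operator monotone, so $\Lambda\ge\Lambda_{c_j}/(1+\tau)$ for each $j\in\mathcal G$. Hence $\operatorname{Tr}W_{\mathcal C}\Lambda\ge|\mathcal G|/N-\eta-\tau$.

On the other hand, $\Lambda\le\Sigma/\tau$. By (6), $\operatorname{Tr}W_x\Lambda\le\tau$ for every $x\notin\bigcup_{j\in\mathcal G}\mathcal B_j$. Since $0\le\Lambda\le I$, we obtain (5) with remainder $\eta+2\tau$. ∎

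### B. Weakly entangled states on a sparse code

The next lemma is the dimension bound of [13].

**Lemma 12.** Suppose that $P(u,w)=\operatorname{Tr}\sigma_uQ_w$, where $\sigma_u\ge0$ act on $\mathbb C^D$, $\sum_u\operatorname{Tr}\sigma_u=1$, and $\{Q_w\}$ is a POVM. Then there are probability distributions $r,s$ such that
$$P(u,w)\le D\,r(u)s(w).\tag{7}$$
In particular, (7) holds for local measurements on a pure state of Schmidt rank at most $D$.

*Proof.* Take $r(u)=\operatorname{Tr}\sigma_u$ and $s(w)=\operatorname{Tr}Q_w/D$. For a pure state, let $\sigma_u$ be the unnormalized conditional states of the second side, and compress the POVM of that side to the support of its reduced state. ∎

We state the combinatorial step for a general tree, since we need it again in Section VII. Suppose that each of the $k$ vertices $v$ carries a finite set $\mathcal Y_v$, and consider words in $\prod_v\mathcal Y_v$. Let $L$ be a positive integer.

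- An *$L$-rectangle* for a cut $S$ is a set $A\times B$, where $A$ and $B$ are sets of at most $L$ words on $S$ and $S^c$.
- An *$L$-box* at $v$ is a set $\mathcal Y_v\times\prod_bA_b$, where $b$ runs over the branches at $v$ and $A_b$ is a set of at most $L$ words on $b$.

**Lemma 13.** Let $(c_j)_{j\in\mathcal I}$ be words, counted with multiplicity.

(i) Suppose that every $L$-rectangle for a cut $S$ contains at most $K_1$ of the words. Let $r,s$ be distributions on the two sides. Call $j$ *light* if $r(c_{j,S})\le1/L$ and $s(c_{j,S^c})\le1/L$. Then
$$\sum_{j\text{ light}}r(c_{j,S})\,s(c_{j,S^c})\le K_1/L^2 .$$

(ii) Suppose that the hypothesis of (i) holds for every edge cut, and that every $L$-box contains at most $K_2$ of the words. If $P$ satisfies (7) across every edge, then there is $\mathcal J\subseteq\mathcal I$ such that
$$|\mathcal J|\le kK_2,\qquad\sum_{j\in\mathcal I\setminus\mathcal J}P(c_j)\le kDK_1/L^2 .$$

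*Proof.* (i) The function $Lr\,\mathbf 1[r\le1/L]$ takes values in $[0,1]$ and has sum at most $L$. It is therefore a convex combination of indicators of sets of size at most $L$. The same holds for $s$. Thus $L^2$ times the sum in (i) is an average of counts in $L$-rectangles.

(ii) For each edge, fix $r,s$ as in (7). Let $\mathcal J$ consist of the indices that are light at no edge. The bound on the sum follows from (7) and (i).

Call a word on one side of an edge *heavy* if its weight under $r$ or $s$ exceeds $1/L$. Each side has fewer than $L$ heavy words. For $j\in\mathcal J$, direct every edge away from a side on which $c_j$ is heavy. There are only $k-1$ edges, so some vertex $v$ has no outgoing edge. Then $c_j$ is heavy on every branch at $v$, and so lies in the $L$-box formed by the heavy words of these branches. There is one such box for each vertex. ∎

### C. Proof of the strong converse

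Every $(M,D)$ code is a chain code. Hence Theorem 1 follows from Theorem 10 and the next statement.

**Theorem 14.** If $0\le R<F(E)$, there are inputs for which the error of the best $(\lceil2^{nR}\rceil,\lfloor2^{nE}\rfloor)$ chain code tends to one exponentially.

*Proof.* **Step 1:** We choose the parameters. Let $p$ attain $F(E)$. Then $R+E<\min\{\chi(p),H(p)-E\}$, so there are $\gamma>0$ and $T$ with
$$R+E+6\gamma<T<\min\{\chi(p),\ H(p)-E-2\gamma\}.\tag{8}$$
Let $L:=\lceil2^{n(E+\gamma)}\rceil$. Take $\theta>0$ so small that
$$\beta:=(1-\theta)(\theta/|\mathcal X|)^\theta\ge2^{-\gamma/2}.$$

**Step 2:** We choose the target. Draw $\mathcal C$ as in Proposition 11, and let
$$\mathcal I:=\{j\mid p^{\otimes n}(c_j)\le2^{-n(H(p)-\gamma)}\}.$$
By Hoeffding's and Markov's inequalities, $1-|\mathcal I|/N$ is exponentially small with probability tending to one.

Consider the $L$-boxes of the chain on $[n]$, and the $L$-rectangles of all $2^n$ cuts. There are $2^{O(nL)}$ such sets, and each has at most $|\mathcal X|L^2$ elements. By (8), the expected number of $j\in\mathcal I$ with $c_j$ in a given one of them is at most
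$$N|\mathcal X|L^22^{-n(H(p)-\gamma)}=O(L).$$
By (4) and a union bound, with probability tending to one, each of these sets contains $c_j$ for at most
$$K=O(nL)\tag{9}$$
indices $j\in\mathcal I$. We fix a codebook with these properties and (5). The target is $W_{\mathcal C}$.

**Step 3:** We pass from balls to their centers. Given a chain code, let $\tilde P_m$ be obtained from $P_m$ by replacing each letter, independently with probability $\theta$, by a uniformly random letter. Every word in $\mathcal B_j$ is turned into $c_j$ with probability at least $\beta^n$. Hence
$$P_m(\mathcal B_j)\le2^{n\gamma/2}\tilde P_m(c_j).\tag{10}$$
The noise acts on each site separately, so it can be absorbed into the measurements. By Lemma 12, $\tilde P_m$ satisfies (7) across every edge of the chain.

**Step 4:** We evaluate the error. Let $\mathcal J_m$ be the set that Lemma 13(ii) assigns to $\tilde P_m$, and put $\mathcal G:=\mathcal I\setminus\bigcup_m\mathcal J_m$. We have
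$$\Big|\bigcup_m\mathcal J_m\Big|\le MnK=O\big(n^22^{n(R+E+\gamma)}\big),$$
so $1-|\mathcal G|/N$ is exponentially small by (8). For every $m$, (9) and (10) give
$$P_m\Big(\bigcup_{j\in\mathcal G}\mathcal B_j\Big)\le2^{n\gamma/2}\,\frac{nDK}{L^2}=O\big(n^22^{-n\gamma/2}\big).$$
Applying (5) to $P=\frac1M\sum_mP_m$ completes the proof. ∎

The proof uses the codewords only through Lemma 12. It therefore remains valid when every site has an ancilla and the weights of the codewords are not uniform.

It also applies to the following model. A *sequential encoder* has a uniform seed $m\in[M]$ and a $D$-dimensional memory. At time $i$ it applies to the memory an instrument that may depend on $m$ and $i$, and it sends the outcome $x_i$ into the channel. With a classical memory, this is a time-dependent hidden Markov model with $D$ states.

**Corollary 15.** For sequential encoders with $D=\lfloor2^{nE}\rfloor$, the worst-input seed rate is $F(E)^+$ for every $\epsilon\in(0,1)$, whether the memory is classical or quantum.

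*Proof.* The joint distribution of the past and the future has the form required in Lemma 12, also after merging letters and adding noise. This gives the converse.

For the direct part, it suffices to generate any distribution on a cell of Theorem 10 with $D$ classical states. For a cell of at most $D$ words, the encoder stores the word.

Now take a cell of Lemma 9 with $D_0=D/\nu$. Let $A_i\times B_i$ be the part that contains the word $x$, for the cut $[i]$. It is determined by the type of $x_{[i]}$, and $|A_i|$ is nondecreasing in $i$. The encoder always stores this type. While $|A_i|\le D_0$, it also stores the past and samples the next letter from its conditional distribution. When $|A_i|$ first exceeds $D_0$, it samples the whole future and stores that instead. From then on $|B_i|\le D_0$, and it reads out the stored letters. At most $\nu D_0=D$ states occur at any time. ∎

## VI. Resolvability with limited entanglement entropy

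In this section we prove Theorem 2.

### A. Direct part

Let $R>F(E/(1-\epsilon))^+$ and $M=\lceil2^{nR}\rceil$. By continuity, there is $\epsilon'\in(0,\epsilon)$ such that $R>F(E')^+$ for $E':=E/(1-\epsilon')$. Theorem 10 gives codes with $\lfloor(1-\epsilon')M\rfloor$ codewords, Schmidt rank at most $2^{nE'}$ and vanishing error. We add product states until there are $M$ codewords. The resulting code satisfies (2), and its error is at most $\epsilon'+o(1)$.

### B. Converse

Let $0\le R<F(E/(1-\epsilon))$, and choose $E'>E/(1-\epsilon)$ with $R<F(E')$. We use the parameters, the target and the noise from the proof of Theorem 14, with $E'$ in place of $E$. Put $\ell:=\log(|\mathcal X|/\theta)$. We take $\theta$ so small that also
$$(1-\epsilon)(E'-6\theta\ell)>E.\tag{11}$$
Suppose that codes of size $M=\lceil2^{nR}\rceil$ satisfy (2) and approximate $W_{\mathcal C}$ with error at most $\epsilon+o(1)$.

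**Step 1:** We show that the two sides of a random cut have nearly equal log-probabilities. Let
$$f_m(S,x):=-\log\tilde P_m(x_S),$$
where $\tilde P_m(x_S)$ denotes the marginal. Under $\tilde P_m$, each letter has conditional probability at least $\theta/|\mathcal X|$ given any set of other letters. Hence $f_m$ changes by at most $\ell$ when one site is added to $S$ or one letter of $x$ is changed.

Let $S$ be uniformly random, and put $\bar f_m(x):=\mathbb E_Sf_m(S,x)$. The set $S^c$ is also uniform. By McDiarmid's inequality, both
$$|f_m(S,x)-\bar f_m(x)|\le n\gamma/2\quad\text{and}\quad|f_m(S^c,x)-\bar f_m(x)|\le n\gamma/2\tag{12}$$
hold with probability $1-o(1)$, uniformly in $m$ and $x$.

**Step 2:** We remove the codewords with large marginals. Let
$$\mathcal J_m:=\{j\in\mathcal I\mid\bar f_m(c_j)\le n(E'+2\gamma)\}.$$
By (12) and averaging, there is a cut for which at least half of these codewords have both marginals at least $2^{-n(E'+3\gamma)}$. Such codewords lie in a union of $\lceil2^{2n\gamma}\rceil^2$ $L$-rectangles. By (9),
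$$|\mathcal J_m|=O\big(n2^{n(E'+5\gamma)}\big).$$
By (8), the set $\mathcal G:=\mathcal I\setminus\bigcup_m\mathcal J_m$ satisfies $|\mathcal G|/N\to1$.

**Step 3:** We bound the information density
$$\imath_m(S,x):=f_m(S,x)+f_m(S^c,x)-f_m([n],x).$$
Draw $m$ uniformly, $X\sim P_m$, its noisy version $\tilde X$, and an independent uniform $S$. By (5), $X$ lies in $\bigcup_{j\in\mathcal G}\mathcal B_j$ with probability at least $1-\epsilon-o(1)$. On this event, let $J$ be the least $j\in\mathcal G$ with $X\in\mathcal B_j$.

We use the word *light* as in Lemma 13(i), with $r,s$ the marginals of $\tilde P_m$ on $S$ and $S^c$. We have $J\notin\mathcal J_m$, and $S$ is independent of $(m,X)$. By (12), $J$ is light except with probability $o(1)$.

For fixed $m$ and $S$, let $\mathcal W$ be the set of light indices $j\in\mathcal I$ with $\imath_m(S,c_j)\le nE'$. By (9), (10) and Lemma 13(i),
$$\sum_{j\in\mathcal W}P_m(\mathcal B_j)\le2^{n\gamma/2}\,2^{nE'}K/L^2=O\big(n2^{-n\gamma/2}\big).$$
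Thus $\imath_m(S,c_J)>nE'$ with probability at least $1-\epsilon-o(1)$.

The noise changes at most $2\theta n$ letters except with probability $o(1)$, and then $d_H(\tilde X,c_J)\le3\theta n$. Changing one letter changes $\imath_m$ by at most $2\ell$. Therefore
$$\Pr\big[\imath_m(S,\tilde X)\ge n(E'-6\theta\ell)\big]\ge1-\epsilon-o(1).$$

**Step 4:** We take expectations. Given $m$ and $S$, the mean of $\imath_m(S,\tilde X)$ is $I(\tilde X_S;\tilde X_{S^c})$. By Holevo's bound [18], this is at most the entanglement entropy of $\psi_m$ across $S$. The negative part of an information density has mean less than one, because $u\log(1/u)<1$ on $(0,1]$. Hence (2) yields
$$nE\ge(1-\epsilon-o(1))\,n(E'-6\theta\ell)-1 .$$
This contradicts (11) for large $n$. ∎

## VII. Resolvability on a tree network

We now prove Theorem 3. We regard the network as $n$ uses of the channel $W:=\bigotimes_vW^{(v)}$, and put $D=\lfloor2^{nE}\rfloor$.

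### A. Direct part

We replace the letters of each terminal by mixtures of its extreme letters, and apply Lemma 8 to each joint type $t$. If $t_u$ are its marginals, subadditivity of the entropy gives $\chi(t)\le\sum_u\chi_u(t_u)$. Cutting the support into sets of at most $D$ words therefore gives
$$O\big(2^{n(\sum_u\chi_u(t_u)+\gamma-E)^+}\big)$$
cells.

Alternatively, fix a vertex $v$, and evaluate $H_b$ and $\Gamma_v$ at $(t_u)$. The restrictions of the words of type $t$ to a branch $b$ at $v$ take at most $2^{nH_b}$ values. We divide these values into groups of at most $D$, and form a cell by choosing one group for each branch. This gives $O(2^{n\Gamma_v})$ cells. For every edge, the side that does not contain $v$ lies within one branch, so it takes at most $D$ values on a cell. Hence every vector supported on a cell meets the rank constraints.

We take the best of these partitions for each type. The construction leading to (3) then gives the upper bound.

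### B. Strong converse

Fix $(p_u)$ and $R\ge0$ with
$$R<\sum_u\chi_u(p_u)-E,\qquad R<\Gamma:=\min_v\Gamma_v .$$
Let $p:=\prod_up_u$, so that $\chi(p)=\sum_u\chi_u(p_u)$. Taking marginals shows that a tuple of extreme letters is extreme for $W$. Thus Proposition 11 applies to $p$.

**Step 1:** We show that $\Gamma\le H(p)-2E$. Since $\Gamma>0$, each vertex has an edge leading to a branch with $H_b>E$. Choose one such edge for each vertex. There are $k$ vertices and $k-1$ edges, so some edge $vw$ is chosen by both of its ends. Let $H',H''>E$ be the entropies of its sides containing $v$ and $w$, respectively. The branch at $v$ containing $w$ contributes $H''-E$ to $\Gamma_v$. The other branches together contribute at most $H'-E$. As $H'+H''=H(p)$, the claim follows.

We can therefore choose $T$ and $\gamma$ satisfying (8) and also $R+2k\gamma<\Gamma$. Let $L:=\lceil2^{n(E+\gamma)}\rceil$.

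**Step 2:** We count codewords in rectangles and boxes. Let $\mathcal I$ consist of those $j$ for which the part of $c_j$ at each terminal $u$ has probability at most $2^{-n(H(p_u)-\gamma/k)}$ under $p_u^{\otimes n}$. As before, with probability tending to one, $1-|\mathcal I|/N$ is exponentially small and Lemma 13 applies with $K_1=O(nL)$.

Fix a box at $v$. The probability that $c_j$ meets the above condition on a branch $b$ and has its restriction in $A_b$ is at most
$$\min\{1,\ L2^{-n(H_b-\gamma)}\}\le2\cdot2^{-n((H_b-E)^+-2\gamma)} .$$
Different branches are independent, and there are $2^{O(nL)}$ boxes. By (4), with probability tending to one we may take
$$K_2=O\big(nL+N2^{-n(\Gamma-2k\gamma)}\big).$$

**Step 3:** We add the noise independently to each letter of each terminal. For small $\theta$, the product of the $k$ constants $\beta$ is at least $2^{-\gamma/2}$, so (10) holds. Lemma 12 gives (7) across every edge of $\mathsf T$.

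Both $MkK_2/N$ and $2^{n\gamma/2}kDK_1/L^2$ are exponentially small. As in Step 4 of Theorem 14, Lemma 13(ii) and (5) show that the error tends to one exponentially. ∎

## VIII. Discussion

Theorem 1 connects the two resolvability problems contrasted in [5]. Without entanglement the worst-input rate is $C(W)$, and it reaches the fully quantum value zero exactly at the entanglement rate $E_*$. In between, the rate depends on the entropy of the extreme input letters as well as on the mutual information. In all three theorems, the hardest targets are outputs of random codes of rate just below $\min\{\chi(p),H(p)-E\}$, with $E/(1-\epsilon)$ in place of $E$ for Theorem 2.

Our results concern channels that measure their input in a fixed basis. For a general entanglement-breaking channel, a superposition no longer acts exactly as a mixture, and the trade-off remains open. We also do not know the rate when the entanglement entropy is bounded only across the cuts of a chain, or when the edges of a tree carry unequal bounds.
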